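# Queueing With Action-Dependent Server Performance: The Backlog Needed for Near-Minimal Utilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Martins and La studied a discrete-time queue with Bernoulli arrivals and a non-preemptive server whose performance depends on an activity state that rises with work and falls with rest. They computed the infimum of the utilization rate over stabilizing policies and showed that randomized policies come within any $\delta>0$ of it. We determine when the infimum is attained and, when it is not, how fast the least mean queue length compatible with a gap $\delta$ grows. For every server in the model and every arrival rate below capacity, this growth has order $\ln(1/\delta)$, $\delta^{-1/2}$ or $\delta^{-1}$, according to an explicit criterion. We also find the exact leading constant, except at finitely many arrival rates in the logarithmic regime. A generic server has no such exceptions. The upper bounds use deterministic stationary policies, and the lower bounds extend to history-dependent schedulers. In the logarithmic regime of a generic server, the earlier policies need a mean queue of order at least $1/\delta$. Finally, we give one deterministic policy that achieves a prescribed gap at all arrival rates below capacity.

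## I. Introduction

Lin, Martins and La [1] consider a scheduler that feeds queued tasks to a non-preemptive server. The server has an *activity state*, which sets its probability of finishing a task in a time slot and may represent fatigue or battery depletion. By deciding when the server rests, the scheduler selects the activity at which tasks begin. It thereby influences the *utilization rate*, the fraction of time spent working.

A low utilization rate is paid for with waiting. Tasks must be held until the server is in a good state. A reserve of tasks is also needed to keep it there, because an empty queue forces rest. This article computes that price.

### A. Problem Statements and Comparison to [1]

Fix an arrival rate $\lambda$ below capacity. The main theorem of [1] and its corollaries identify the infimum utilization rate with the value of a finite linear program. For every $\delta>0$, they provide a stabilizing policy within $\delta$ of that value. These policies are randomized, tuned to $\lambda$, and *queue-blind*: they use the queue length only to check whether it is zero. The theorem does not say whether $\delta=0$ is possible, and it does not bound the queue.

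**Problem 1.** Decide whether the infimum is attained. If it is not, find the asymptotics, as $\delta\to0$, of the least mean queue length among policies within $\delta$ of it.

**Problem 2.** Given $\delta$, find a single policy that is within $\delta$ of the infimum at every arrival rate below capacity.

### B. Overview of Main Results and Technical Approach

Theorem 1 addresses Problem 1. It gives an attainment criterion and four asymptotic regimes. The order of growth is determined in all cases. So is the leading constant, apart from a degenerate subcase of the logarithmic regime. Theorem 2 shows that, in the generic logarithmic regime, queue-blind policies need exponentially more backlog than necessary. Theorem 3 solves Problem 2.

Our main tool is to evaluate a function of the queue at the time when the server would be fully rested if it received no further task. The resulting potential has zero drift except when a task is assigned or a fully rested server stays idle. This yields exact balance identities for every policy, which we use for both the lower and the upper bounds.

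### C. Related Literature

The model and its capacity come from Lin, La and Martins [2], following work of Savla and Frazzoli [3] on a related continuous-state server.

Cost–delay tradeoffs are well studied when the server has no controlled internal state. Berry and Gallager [4] proved a square-root lower bound, and Neely [5] obtained a logarithmic law for piecewise linear costs. Both use queue-length thresholds to steer the drift, as we do. Closest to our classification is that of Vineeth and Mukherji [6], for monotone policies in an M/M/1 queue with piecewise linear service cost. There the backlog is bounded on the first linear piece, logarithmic inside the other pieces, and of order $1/\delta$ at corners. Qu and Varma [7] prove tradeoffs for arrival control without a monotonicity restriction, including an exponential separation between static and dynamic policies.

The activity state changes this picture. The first linear piece may require a backlog of order $1/\delta$ or $\delta^{-1/2}$. The logarithmic constant may be set by the risk that the server stays trapped at low activity while the queue drains.

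Several ingredients are classical. Our batch policy adapts the $N$-policy of Yadin and Naor [8], although here the setup cost is generated by the server dynamics. The zero-drift regimes parallel instantaneous and impulse control of Brownian motion [9], [10]. We use exponential martingales as in Kingman [11]. The proof of Theorem 3 treats the queue length as a price, as in drift-plus-penalty control [12].

### D. Paper Structure

Section II gives the model, constants and policies, and §III states the results. Section IV derives the balance identities. Section V proves the lower bounds and states the upper bounds, and §VI concludes. The remaining proofs are in the appendices.

## II. Technical Framework and Key Definitions

### A. Stochastic Discrete-Time Framework

The model is that of [1]. The state at time $i$ is $X_i=(Y_i,Q_i)$, with $Y_i=(S_i,W_i)$. Here $S_i\in\mathbb S=\{1,\dots,n\}$ is the activity, $W_i\in\{\mathcal A,\mathcal B\}$ tells whether the server is available or busy, and $Q_i$ counts unfinished tasks, including one in service.

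A busy server must work, and the server must rest when $Q_i=0$. Otherwise the scheduler either *assigns* a task, making the slot a work slot, or lets the server rest. Given the activity $s$ and the action, the following occur independently.

- A task arrives with probability $\lambda$.
- In a work slot, the task is completed with probability $\mu(s)\in(0,1)$. The server is then available, and otherwise it is busy.
- The activity rises by one with probability $\rho_{s,s+1}$ in a work slot, and falls by one with probability $\rho_{s,s-1}$ in a rest slot. Otherwise it is unchanged.

The $\rho$'s lie in $(0,1)$, except that $\rho_{n,n+1}=\rho_{1,0}=0$.

A *policy* $\theta$ specifies an admissible probability of working in each state. It is *stabilizing* if the chain has finitely many transient states and all its recurrent classes are positive recurrent. There is then a unique stationary distribution [2, Lemma 1]. We write $\mathbb EQ$ for the stationary mean queue length and $\mathscr U(\lambda,\theta)$ for the stationary probability of working.

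*Convention.* The letters $C$ and $\varepsilon$ denote positive constants that may change from line to line. They may depend on the server, on $\lambda$ and on a fixed test function. They never depend on $\delta$, the policy or its thresholds.

### B. Cycles and the Infimum Utilization Rate

A *cycle of type* $s\in\mathbb S$ starts at $(s,\mathcal A)$. The server performs one task and then rests until it is at $(s,\mathcal A)$ again. A cycle of type $0$ is one rest slot at $(1,\mathcal A)$.

For a cycle of type $j$, let $T_j$ be its length, $S_j'$ its highest activity, $Z_j\ge-1$ the net change in the queue, and $m_j$ the mean number of work slots. Put

$$c_j=\mathbb ET_j,\quad u_j=m_j/c_j,\quad \nu_0=0,\quad \nu_s=1/c_s,\quad a_j=\mathbb EZ_j=c_j(\lambda-\nu_j).$$

These quantities are computed backwards from $s=n$. Indeed,

$$m_s=1+(1-\mu(s))\big[(1-\rho_{s,s+1})m_s+\rho_{s,s+1}m_{s+1}\big],$$

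and $c_s$ satisfies the same recursion with the additional term $\rho_{s,s+1}/\rho_{s+1,s}$ when $s<n$.

Let $R_j$, independent of the cycle, be the number of arrivals while the server rests from activity $j$ to activity $1$, with $R_0=R_1=0$. All these variables have exponential tails, uniformly in $\lambda$.

The capacity is $\nu^*=\max_s\nu_s$ [2]. Let $U$ be the lower convex envelope of the points $(\nu_j,u_j)$ on $[0,\nu^*]$. We represent its corners, including the endpoints, by types $v_0=0,v_1,\dots$ in order of increasing $\nu$. Here and below, ties are broken by smallest $\operatorname{Var}T_j$ and then by smallest index.

For $0<\lambda<\nu^*$, the infimum utilization rate is $U(\lambda)$ [1, Corollary 1 and Appendix A]. This also follows from our proofs. Define

$$G(\theta)=\mathscr U(\lambda,\theta)-U(\lambda),\qquad \mathscr Q^*(\delta)=\inf\{\mathbb EQ:\theta\text{ is stabilizing and }G(\theta)\le\delta\}.$$

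### C. Tight Types and Key Constants

Let $\eta_-\le\eta_+$ be the one-sided slopes of $U$ at $\lambda$. Put $J=\eta_+-\eta_-$ and $\eta=(\eta_-+\eta_+)/2$. The lines through $(\lambda,U(\lambda))$ with slopes $\eta_\pm$ lie on or below all the points $(\nu_j,u_j)$. Hence

$$\Delta_j:=m_j-U(\lambda)c_j+\eta a_j\ \ge\ \tfrac12J|a_j|.\tag{1}$$

Call $j$ *tight* if $\Delta_j=0$, and let $\mathbb T$ be the set of tight types. Type $0$ is tight exactly when $\lambda<\nu_{v_1}$. In that case $\eta=\min_{s\in\mathbb S}m_s$ and $\Delta_s=m_s-\eta$.

The set $\mathbb T\cap\mathbb S$ is nonempty. We single out three of its elements:

- $b$ is the smallest one;
- $t$ is the one with the smallest rate $\nu_t$;
- when $J=0$, $r$ is the largest one with $\nu_r>\lambda$.

If $J>0$, then (1) forces $\nu_t=\lambda$, and $t$ is a corner type.

**Definition 1 (Variance).** If $\nu_t=\lambda$, set
$$\sigma^2=\lambda\,\mathbb EZ_t^2=\lambda(1-\lambda)+\lambda^3\operatorname{Var}T_t.$$

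**Definition 2 (Restart cost).** Suppose $0\in\mathbb T$ and $1\notin\mathbb T$. Let $h(s)=0$ for $s\ge b$, and
$$h(s)=\min_{1\le j\le s}\{\Delta_j+\mathbb Eh(S_j')\},\qquad s<b.\tag{2}$$
Since $\mathbb P(S_j'\ge b)>0$, the right side is a contraction. Its unique fixed point is nonnegative and non-increasing. Set $\kappa=h(1)>0$. Let $\mathbb H$ be the set of $s<b$ for which $j=s$ attains the minimum. Then $1\in\mathbb H$, and $h(s)=h(s-1)$ for $s<b$ outside $\mathbb H$.

**Definition 3 (Exponent).** For $j<k\le n+1$ and $\beta\ge0$, let
$$\Lambda_{j,k}(\beta)=\mathbb E[e^{-\beta Z_j};\,S_j'<k].$$
For $j\ge1$ this function is strictly convex and unbounded. It starts below $1$ if $k\le n$, and at $1$ with slope $-a_j$ if $k=n+1$. Let $\gamma_{j,k}$ be the positive solution of $\Lambda_{j,k}=1$, or $0$ if there is none. Then
$$\Lambda_{j,k}(\beta)-1\ \text{ has the sign of }\ \beta-\gamma_{j,k},\qquad\beta>0.\tag{3}$$
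For nonempty $K=\{k_1<\dots<k_p\}\subset\mathbb S$, put $k_{p+1}=n+1$ and $\gamma(K)=\min_i\gamma_{k_i,k_{i+1}}$. Let $d(K)$ be the number of minimizing indices $i$. If $\nu_t<\lambda$, set
$$\gamma=\max\{\gamma(K):K\subset\mathbb T\cap\mathbb S,\ \min K\le r\}.\tag{4}$$
Fix a maximizer $K^*$ and put $d=d(K^*)$. The choice $K=\{\min(t,r),t\}$ shows that $\gamma>0$.

### D. Deterministic Policies

Each policy below is described by the activities at which it assigns a task when the server is available and the queue length is $q\ge1$. At all other activities it lets an available server rest.

**Switch policy $\theta[j,j',L]$.** If $j\ge1$, it always assigns at $1$ and $\min(j,j')$. It also assigns at $j$ when $q<L$, and at $j'$ when $q\ge L$. If $j=0$, it always assigns at $j'$, and it assigns at $1$ when $q\ge L$.

**Ladder policy.** Take consecutive corner types $j_0,\dots,j_p$ and integer thresholds with $L_1=M$ and $L_{i+1}\ge L_i+6M$. The policy follows $\theta[j_{i-1},j_i,L_i]$, where $L_i$ is the threshold nearest to $q$ (the lower one in a tie).

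**Chain policy with threshold $N$.** It always assigns at $1$ and $\min K^*$. It also assigns on $K^*$ when $q<N$, and at $r$ when $q\ge N$.

**Batch policy with even threshold $N$.** Put $t'=r$ if $\nu_t=\lambda$, and $t'=t$ if $\nu_t>\lambda$. The policy always assigns at $b$ and $\min(t,t')$. It also assigns at $t$ when $q<N$, at $1$ and $t'$ when $q\ge N$, and on $\mathbb H\setminus\{1\}$ when $q\ge N/2$.

## III. Main Results

**Theorem 1.** *Fix any server and any $\lambda\in(0,\nu^*)$.*

*(a) A stabilizing policy attains $U(\lambda)$ if and only if $\lambda<\nu_{v_1}$ and $m_1=\min_{s\in\mathbb S}m_s$, that is, if and only if $\{0,1\}\subset\mathbb T$. In that case $\theta[0,v_1,1]$ attains it with $\mathbb EQ<\infty$.*

*Suppose that the condition in (a) fails. Then exactly one of the following cases applies, with asymptotics as $\delta\to0$.*

*(b) If $\nu_t<\lambda$, then $\mathscr Q^*(\delta)=\Theta(\ln(1/\delta))$. If, in addition, no tight type has rate $\nu_s=\lambda$, then*
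$$-C\ \le\ \mathscr Q^*(\delta)-\frac1\gamma\ln\frac1\delta\ \le\ \frac{d-1}{\gamma}\ln\ln\frac1\delta+C.$$

*(c) If $\nu_t=\lambda$ and $J=0$, then*
$$\mathscr Q^*(\delta)\sim\frac{2\sigma}{3}\sqrt{\frac\kappa\delta}.$$

*(d) If $J>0$, then*
$$\mathscr Q^*(\delta)\sim\frac{J\sigma^2}{4\delta}.$$

*(e) If $\nu_t>\lambda$, then*
$$\mathscr Q^*(\delta)=\frac{\kappa\lambda(1-\lambda/\nu_t)}{2\delta}+O(1).$$

*The policies of §II-D achieve all the upper bounds.*

The proof uses results established in §IV, §V and the appendices.

*Proof.* Let $x_j$ be the stationary frequency of type $j$, as defined in §IV. Lemma 1 gives $G=\sum_j\Delta_jx_j$.

Consider the least queue length with positive stationary probability. The server cannot work at that length, since the queue could then decrease. With positive probability it rests down to activity $1$ with no arrival, and rests there. Thus $x_0>0$. Also $x_1>0$, since otherwise the server would remain at $(1,\mathcal A)$ while the queue grew forever. So $G=0$ forces $\{0,1\}\subset\mathbb T$.

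Conversely, if $\{0,1\}\subset\mathbb T$, then $\theta[0,v_1,1]$ uses only tight types. By Lemma 4, it is stabilizing and has finite mean queue length. This proves (a).

The lower bounds in (b)–(e) are Proposition 1. For the upper bounds, apply Proposition 2 with $N$ just large enough that its bound on $G$ is at most $\delta$. The respective choices are
$$\frac{\ln(1/\delta)+(d-1)\ln\ln(1/\delta)}\gamma+O(1),\qquad (1+o(1))\,\sigma\sqrt{\kappa/\delta},$$
$$(1+o(1))\frac{J\sigma^2}{2\delta},\qquad \frac{\kappa\lambda(1-\lambda/\nu_t)}\delta+O(1).\qquad∎$$

The next two theorems are proved in Appendix C. The first applies in particular to the policies of [1, Theorem 1].

**Theorem 2.** *In case (b), suppose that $\mathbb T$ has exactly two elements, both in $\mathbb S$. For small $\delta$, every stabilizing queue-blind policy with $G\le\delta$ has $\mathbb EQ\ge\varepsilon/\delta$.*

**Theorem 3 (Solution of Problem 2).** *There are constants $C_0$ and $M_0$, depending only on the server, with the following property. For $M\ge M_0$, the ladder policy through all corners with $L_i=(6i-5)M$ stabilizes every $\lambda\in(0,\nu^*)$ and satisfies*
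$$\sup_{0<\lambda<\nu^*}\big[\mathscr U(\lambda,\theta)-U(\lambda)\big]\le C_0/M.$$
*For each fixed $\lambda$, it has $\mathbb EQ\le6nM+O(1)$.*

**Remark 1 (Generic servers).** For Lebesgue-almost every server, the points $(\nu_j,u_j)$ are distinct and no three are collinear. Each violation is a rational equation in the parameters. None is an identity: if $\rho_{s,s+1}\to0$ with $\rho_{s,s+1}/\rho_{s+1,s}\to z_s$, then $(m_s,c_s)\to(1,1+z_s)/\mu(s)$, where $z_n=0$ and the other $z_s>0$ are arbitrary.

For such a server, (a) or (e) holds on the first linear piece of $U$, and (d) holds at the interior corners. Elsewhere (b) holds, together with its additional hypothesis and that of Theorem 2.

**Remark 2 (History-dependent schedulers).** The lower bounds use only that some policy has a stationary distribution with the given gap. They therefore extend to any scheduler, with utilization and queue length defined as upper limits of expected time averages. Indeed, if the latter is finite, the time-averaged state–action laws are tight. A limit point satisfies the balance equations, so it defines a policy and a stationary distribution. Neither its utilization nor its mean queue length exceeds the scheduler's.

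### A. Numerical Examples

The example of [1] has $n=5$, $\rho_{s,s+1}=(5-s)/20$ and $\rho_{s,s-1}=(s-1)/20$. We take $\mu=(0.01,0.5,0.3,0.5,0.05)$, which reproduces the rates tabulated there; the text of [1] lists $\mu(3)=0.2$. The corner types are $0,2,4$. Since $m_1\approx6.87$ exceeds $m_2\approx2.16$, the infimum is not attained for any $\lambda\in(0,\nu^*)$.

| $\lambda$ | Case | Constants (rounded) | Leading term of $\mathscr Q^*(\delta)$ |
|---|---|---|---|
| $0.1$ | (e) | $\kappa=4.89$ | $0.122/\delta$ |
| $\nu_2\approx0.199$ | (d) | $J=2.07,\ \sigma^2=0.653$ | $0.338/\delta$ |
| $0.25$ | (b) | $\gamma=0.14$ | $7.1\ln(1/\delta)$ |

Next, let $n=3$ and $\mu(1)<\mu(2)=\mu(3)$, which describes a server that must warm up. Here $U$ is linear and $t=2$. Nevertheless, cases (e), (c) and (b) occur as $\lambda$ is below, equal to or above $\nu_2$.

Finally, take $\mu=(0.5,0.9,0.4)$, $\rho_{2,3}=0.1$, $\rho_{3,2}=0.01$, $\lambda=0.3$ and $\rho_{1,2}$ small. Then $r=1$, $t=2$ and $\gamma=\min(\gamma_{1,2},\gamma_{2,4})$. As $\rho_{1,2}\to0$, the first exponent tends to zero and the second is unchanged. Trapping at activity $1$ then determines the backlog.

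## IV. Key Balance Identities: A Potential-like Approach

Let $(X_i)_{i\in\mathbb Z}$ be stationary under a policy $\theta$. A slot is an *event of type* $s\in\mathbb S$ if a task is assigned at activity $s$. It is an event of type $0$, or an *idle slot*, if the server rests at $(1,\mathcal A)$. It is a *drop from* $k$ if the activity moves from $k$ to $k-1$.

Let $x_j(q)$ be the probability that slot $0$ is an event of type $j$ and $Q_0=q$. Define $\omega_k(q)$ likewise for drops from $k$, with $\omega_{n+1}\equiv0$. Write $x_j$ and $\omega_k$ for the sums over $q$, and put $\langle g\rangle_j=\sum_qx_j(q)g(q)$.

The *drift* of a function of the state is its expected one-slot increment, given the state and action. A function with bounded increments has mean drift zero, by truncation and dominated convergence. In particular, every set is entered and left with equal probability.

We call $g$ a *test function* if $g$ and $g'$ are bounded and $g'$ is Lipschitz.

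**Lemma 1.** *(i) If $g$ is bounded and has Lipschitz constant $\ell$, then, with $C$ independent of $g$ and $\lambda$,*
$$\Big|\mathbb Eg(Q)-\sum_jc_j\langle g\rangle_j\Big|\le C\ell,\qquad\Big|\sum_ja_j\langle g\rangle_j\Big|\le C\ell.\tag{5}$$

*(ii) We have $\sum_jc_jx_j=1$, $\sum_ja_jx_j=0$ and $\sum_jm_jx_j=\mathscr U(\lambda,\theta)$. Hence $G=\sum_j\Delta_jx_j$.*

*(iii) For $\beta\ge0$ and $2\le k\le n+1$, with $\alpha=\mathbb Ee^{-\beta Z_0}\,\mathbb Ee^{-\beta R_{k-1}}$,*
$$\sum_{j<k}\mathbb E[e^{-\beta R_j}]\,(\Lambda_{j,k}(\beta)-1)\,\langle e^{-\beta q}\rangle_j+\alpha\sum_q\omega_k(q)e^{-\beta q}=0.\tag{6}$$

*(iv) Suppose $\nu_t=\lambda$. Let $\mathbb T_0\ni t$ be a set of tight types with $a_j=0$, and put $\xi=\sum_{j\notin\mathbb T_0}x_j$. For a test function $g$ and $N\ge1$, set*
$$\mathcal E_N(g)=\frac{\sigma^2}2\mathbb Eg'(Q/N)+N\sum_ja_j\langle g(q/N)\rangle_j.$$
*If $g'\ge0$, then $\mathcal E_N(g)\le C(\xi+1/N)$. If $\mathbb T_0=\{t\}$, then $|\mathcal E_N(g)|\le C(\xi+1/N)$ without a sign condition.*

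*Proof.* Let $\mathbb E^0_x$ denote expectation from $x$ when no further task is assigned. Let $\zeta\ge0$ be the first time at which the server is at $(1,\mathcal A)$. For Lipschitz $f$, put $\hat f(x)=\mathbb E^0_xf(Q_\zeta)$. This differs from $f(q)$ by a bounded amount, so it has bounded increments.

In a slot that is not an event, $\hat f$ has zero drift by the Markov property. An event of type $j$ inserts one cycle of type $j$ before the server's descent to activity $1$. Therefore
$$\sum_{j,q}x_j(q)\,\mathbb E\big[f(q+R_j+Z_j)-f(q+R_j)\big]=0.\tag{7}$$
With $f'=g$, the expectation is $a_jg(q)+O(\ell)$. This gives the second bound in (5).

The function $\bar\zeta(y)=\mathbb E^0_y\zeta$ has drift $c_j-1$ at an event of type $j$, and $-1$ in other slots. The drift of $g(q)\bar\zeta(y)$ is $g(q)$ times this quantity, plus $O(\ell)$. This gives the first bound in (5).

Taking $g\equiv1$ gives the first two identities in (ii). For the third, use the function equal to $m_s$ at $(s,\mathcal B)$ and to $0$ at available states. Its drift is $-1$ in each work slot, plus $m_s$ if a task is assigned at $s$, and is zero in rest slots.

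For (iii), use
$$F_{\beta,k}(x)=\mathbb E^0_x\big[e^{-\beta Q_\zeta};\ S_i<k\text{ for all }i\le\zeta\big].\tag{8}$$
At an event of type $j<k$, its drift is $e^{-\beta q}\mathbb E[e^{-\beta R_j}](\Lambda_{j,k}(\beta)-1)$. When the server rests at $k$, a drop raises it from $0$ to $\alpha e^{-\beta q}$ on average. In every other slot its drift is zero.

For (iv), apply (7) with $f'(q)=Ng(q/N)$. By Taylor's formula, the expectation is $Na_jg(q/N)+O(1)$. When $a_j=0$, independence of $R_j$ and $Z_j$ sharpens this to $\frac12\mathbb E[Z_j^2]g'(q/N)+O(1/N)$. For $j\in\mathbb T_0$, the choice of $t$ gives $\mathbb EZ_j^2\ge\sigma^2c_j$, with equality at $j=t$. Now apply the first bound in (5) to $g'(q/N)$. ∎

Two consequences will be used repeatedly:
$$\omega_k\le\sum_{1\le s<k}x_s\le C\omega_k\quad(2\le k\le n),\qquad\mathbb P(Q=0)\le Cx_0(0).\tag{9}$$
The first follows from (6) with $\beta=0$. For the second, an empty system has probability at least $\varepsilon$ of being empty and idle $n$ slots later.

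**Lemma 2.** *Suppose $0\in\mathbb T$ and $1\notin\mathbb T$. There are numbers $w(q)\ge0$ such that*
$$\lambda x_0(q)\le\frac G\kappa+w(q)\quad\text{for all }q,\qquad\sum_qw(q)\le\sum_{1\le s<b}x_s.\tag{10}$$

*Proof.* Extend $h$ by $h(s,\mathcal A)=h(s)$ and $h(s,\mathcal B)=\mathbb Eh(S_s')$. Then $0\le h\le\kappa$. The drift of $h$ is zero while the server is busy and nonnegative during rest. By (2), it is at least $-\Delta_s$ at an assignment at $s$.

Split the increment of $h(Y)\mathbf 1_{Q>q}$ as
$$\mathbf 1_{Q_0>q}\,[h(Y_1)-h(Y_0)]+h(Y_1)\,[\mathbf 1_{Q_1>q}-\mathbf 1_{Q_0>q}].$$
The first term has mean at least $-G$. The second has mean at least $\kappa\lambda x_0(q)-\kappa w(q)$, where
$$w(q)=\mathbb P(Q_0=q+1,\ Q_1=q,\ S_1<b).$$
The total mean is zero, which proves the first inequality. Each transition counted by $w$ completes a task that was assigned below $b$, which proves the second. ∎

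## V. Lower and Upper Bounds on the Backlog

**Proposition 1.** *The lower bounds in Theorem 1(b)–(e) hold for every stationary distribution of every policy with $G\le\delta$.*

*Proof.* By Lemma 1(ii), every non-tight type has $x_j\le C\delta$. In particular, $\sum_qw(q)\le C\delta$ in (10).

*Case (b).* We have $x_0(q)\le C\delta$ for every $q$. This is immediate if $0\notin\mathbb T$, and follows from (10) otherwise.

Say that a sub-probability measure $z$ on the queue lengths has property $P_\beta$ if
$$\sum_qz(q)e^{-\beta q}\le C\delta^{\beta/\gamma}.$$
By Hölder's inequality, $P_\beta$ implies $P_{\beta'}$ for $0<\beta'<\beta$. The measure $x_0(\cdot)$ and all non-tight $x_j(\cdot)$ have $P_\gamma$.

Let $k$ be the least value of $\min K$ over sets $K\subset\mathbb T\cap\mathbb S$ with $\gamma(K)>\gamma$. Put $k=n+1$ if there is no such set. By (4), $k>r$. Every tight $j$ with $1\le j<k$ has $\gamma_{j,k}\le\gamma$. Otherwise, adjoining $j$ to the minimizing set (or taking $\{j\}$ if $k=n+1$) would contradict the choice of $k$.

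Assume first that no tight type has rate $\lambda$. We apply (6) three times, reading signs from (3).

1. Use this $k$ and $\beta=\gamma$. The terms not already known to be $O(\delta)$ are nonnegative. Hence $P_\gamma$ holds for $\omega_k(\cdot)$ and for the tight types $1\le j<k$ with $\gamma_{j,k}<\gamma$.
2. Use the same $k$ and $\beta=\gamma/2$. The remaining tight types below $k$ have negative coefficients, and all other terms are $O(\sqrt\delta)$. So these types have $P_{\gamma/2}$.
3. Every tight $j\ge k$ has $a_j>0$, because $k>r$ and $\nu_j\ne\lambda$. Choose $\beta\in(0,\gamma/2)$ below all their exponents $\gamma_{j,n+1}$, and use (6) with $n+1$ in place of $k$. These types have negative coefficients, so they have $P_\beta$.

All types now have $P_\beta$. Let $L=\gamma^{-1}\ln(1/\delta)$ and $g(q)=(L-q)^+\le\beta^{-1}e^{\beta(L-q)}$. Then (5) gives
$$L-\mathbb EQ\le\mathbb Eg(Q)\le C+Ce^{\beta L}\delta^{\beta/\gamma}\le C.$$

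Without the assumption on tight rates, fix $\beta>\max_{j\in\mathbb S}\gamma_{j,n+1}$. Identity (6) with $k=n+1$ gives $\langle e^{-\beta q}\rangle_j\le C\langle e^{-\beta q}\rangle_0\le C\delta$ for all $j$. The same final step yields $\mathbb EQ\ge\beta^{-1}\ln(1/\delta)-C$.

*Case (e).* The left endpoint of the linear piece containing $\lambda$ is tight and has rate below $\lambda$. It must be type $0$, so Lemma 2 applies. Put $\chi=1-\lambda/\nu_t$, $N=\kappa\lambda\chi/\delta$ and $g(q)=(N-q)^+$.

Non-tight types contribute $O(N\delta)=O(1)$ to (5). Each tight $s\in\mathbb S$ has $c_s\le-a_s/(\nu_t-\lambda)$. The two bounds in (5), followed by (10), give
$$N-\mathbb EQ\le\mathbb Eg(Q)\le\frac{\langle g\rangle_0}\chi+C\le\frac{\delta N^2}{2\kappa\lambda\chi}+C=\frac N2+C.$$

*Case (c).* Lemma 2 applies for the same reason. Put $N=\sigma\sqrt{\kappa/\delta}$. We may assume $\mathbb EQ\le N$. Splitting the sum at $q=N^{3/2}$, we obtain from (10) and Markov's inequality that $x_0=O(N^{-1/2})$.

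Let $\mathbb T_0$ consist of all tight types with $a_j=0$. The other tight types in $\mathbb S$ have $a_j<0$. Since $\sum_ja_jx_j=0$, it follows that $\xi\le C(x_0+\delta)=o(1)$. Apply Lemma 1(iv) with $g(y)=-\frac12((1-y)^+)^2$, and then (10):
$$\frac{\sigma^2}2\mathbb E(1-Q/N)^+\le N\lambda\langle|g(q/N)|\rangle_0+o(1)\le\frac{N^2\delta}{6\kappa}+o(1)=\frac{\sigma^2}6+o(1).$$
Thus $\mathbb EQ\ge(2/3-o(1))N$.

*Case (d).* Take $\mathbb T_0=\mathbb T$, so that $\xi\le C\delta$. By (1), $\sum_j|a_j|x_j\le2\delta/J$. Put $N=J\sigma^2/(2\delta)$ and
$$g(y)=\tfrac14-\tfrac12((1-y)^+)^2,\tag{11}$$
so that $|g|\le1/4$. Lemma 1(iv) gives
$$\frac{\sigma^2}2\mathbb E(1-Q/N)^+\le\frac{N\delta}{2J}+C\delta=\frac{\sigma^2}4+C\delta.$$
Thus $\mathbb EQ\ge N/2-C$. ∎

**Proposition 2.** *In the respective cases of Theorem 1, the following policies are stabilizing and satisfy the stated estimates as $N\to\infty$.*

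*(b) The chain policy has $G\le CN^{d-1}e^{-\gamma N}$ and $\mathbb EQ\le N+C$.*

*(c) The batch policy has $G\le(1+o(1))\kappa\sigma^2/N^2$ and $\mathbb EQ\sim2N/3$.*

*(d) Let $t_-,t,t_+$ be consecutive corner types. Their ladder policy with thresholds $\lceil\sqrt N\rceil$ and $N$ has $G\sim J\sigma^2/(2N)$ and $\mathbb EQ\sim N/2$.*

*(e) The batch policy has $G\le\kappa\lambda(1-\lambda/\nu_t)/N+O(N^{-2})$ and $\mathbb EQ=N/2+O(1)$.*

The proof is in Appendix B.

## VI. Conclusions

We characterized when the infimum utilization rate of [1] is attained. Otherwise, the backlog needed to approach it is governed by a restart cost, a variance or a bottleneck exponent, each computable from the server parameters. The order of growth is determined for all servers and all arrival rates below capacity. The leading constant is left open only in case (b) when a tight type has rate exactly $\lambda$. This affects at most $n$ arrival rates for any server, and none for a generic one.

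## Appendix

### A. Auxiliary Results

**Lemma 3.** *Under any policy, the probability that $M$ consecutive slots contain neither an idle slot nor a visit to $(n,\mathcal B)$ is at most $Ce^{-\varepsilon M}$. If the policy assigns at $1$ and at $j$ whenever $q\in I$, where $0\notin I$, then*
$$\mathbb P(S_0<j\ \text{ and }\ Q_{-M},\dots,Q_{-1}\in I)\le Ce^{-\varepsilon M}.\tag{12}$$
*The constants do not depend on $\lambda$.*

*Proof.* In any block of $2n$ slots, with conditional probability at least $\varepsilon$, no task is completed and the activity moves whenever it can. The server then idles or reaches $(n,\mathcal B)$. This proves the first claim.

The window in (12) contains no idle slot and no drop from $j$. A visit to $(n,\mathcal B)$ would therefore imply $S_0\ge j$. ∎

A *rule* $\phi$ gives an assignment probability for each activity, with $\phi(1)=1$. Run the server under $\phi$ with an inexhaustible queue. By Lemma 3, the hitting time $\tau$ of $(n,\mathcal B)$ has mean bounded uniformly in $\phi$. So the server has a unique long-run completion rate $\nu^\phi$. The function
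$$H_\phi(y)=\mathbb E_y\sum_{i<\tau}\big(\nu^\phi-\mathbf 1\{\text{completion in slot }i\}\big)$$
is uniformly bounded, and we shift it to be nonnegative. Wherever a policy follows $\phi$, the expected increment of $Q+H_\phi(Y)$ given the state is $\lambda-\nu^\phi$. This is the Poisson equation used in [1, Lemma 2].

**Lemma 4.** *Let a deterministic policy follow a fixed rule $\phi$ for $q\ge L$, where $L\ge1$. Suppose that the largest activity $j$ at which $\phi$ assigns has $\nu_j>\lambda$. Then the policy is stabilizing and $\mathbb Ee^{\varepsilon(Q-L)}\le C$.*

*Proof.* After reaching $(n,\mathcal B)$, a server under $\phi$ repeats cycles of type $j$. Thus $\nu^\phi=\nu_j$. For small $\varepsilon$, the function $V=e^{\varepsilon(q+H_\phi(y))}$ satisfies
$$\mathbb E[V(X_1)\mid X_0]\le(1-\varepsilon')V(X_0)+Ce^{\varepsilon L}$$
with $\varepsilon'>0$ independent of $L$. By Foster's criterion [13], a fixed finite set is reached in finite mean time from every state. Hence recurrent classes exist and are positive recurrent. Iterating the inequality gives the moment bound.

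As in the proof of Theorem 1(a), a recurrent class contains some state $(1,\mathcal A,q_0)$. From there, arrivals without completions or activity changes lead to $(1,\mathcal B,q)$ for every $q>\max(q_0,L)$. Every state with that queue length is then reachable. So only finitely many states are transient. ∎

**Lemma 5.** *Let $K=\{k_1<\dots<k_p\}$ have $\gamma(K)>0$. Suppose that a stabilizing policy assigns at $1$ and $k_1$ whenever $q\ge1$. Suppose also that, for $1\le q<L$, the activities $s\ge k_1$ at which it assigns are exactly those in $K$. Then*
$$\mathbb P(Q=0)\le CL^{d(K)-1}e^{-\gamma(K)L}.$$

*Proof.* First consider a server that starts at activity at least $k_1$ and always assigns exactly on $K$. Allow its queue to become negative. Call the period with $k_i\le S<k_{i+1}$ phase $i$. Phases occur in increasing order, and some may be skipped. Let $D_i$ be the largest fall of the queue below its value at the start of phase $i$, up to and including the end of that phase.

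Put $\gamma_i=\gamma_{k_i,k_{i+1}}$. During phase $i$, the function $F_{\gamma_i,k_{i+1}}$ of (8) is a nonnegative martingale lying between $\varepsilon e^{-\gamma_iq}$ and $Ce^{-\gamma_iq}$. It becomes zero when the phase ends, and the last slot lowers the queue by at most one. Doob's maximal inequality gives $\mathbb P(D_i\ge z\mid\text{earlier phases})\le Ce^{-\gamma_iz}$. Hence the probability $\Phi(x)$ that the queue ever reaches zero from $x=(y,q)$ satisfies
$$\Phi(x)\le C\sum_{z_1+\dots+z_p\ge q}e^{-\sum_i\gamma_iz_i}\le C(1+q)^{d(K)-1}e^{-\gamma(K)q}.$$

Now use the given policy, at states with $s\ge k_1$. The drift of $\Phi$ is zero for $1\le q<L$. For $q\ge L$ it is at most $\epsilon_L:=CL^{d(K)-1}e^{-\gamma(K)L}$.

Fix $q_0\ge2n$ with $\Phi(n,\mathcal B,q_0)\le1/2$. From any empty state, the policy reaches $(n,\mathcal B,q_0)$ before emptying again with probability at least $\varepsilon$. It suffices that each of the next $q_0$ slots has an arrival, no completion, and an activity change whenever one is possible.

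From there $S\ge k_1$ until the queue empties, at which point $\Phi=1$. By optional stopping, this takes mean time at least $1/(2\epsilon_L)$. So the mean return time to $\{Q=0\}$ is at least $\varepsilon/\epsilon_L$. By Kac's formula [13], $\mathbb P(Q=0)$ is at most the reciprocal of that time. ∎

**Lemma 6.** *Let $k\ge2$. Suppose that a policy does not assign at $1$ when $q<L$, nor at any $s<k$ when $q<L/2$. Then $\lambda x_0\ge(L-C)\omega_k(0)$, with $C$ independent of $\lambda$.*

*Proof.* Consider a drop from $k$ with an empty queue. Let $R$ be the queue length on reaching activity $1$ if the server kept resting. Then $\mathbb ER\le C$.

When $R<L/2$, the server does keep resting, and it then idles for at least $(L-R)/\lambda$ slots on average. The mean number of idle slots before the next assignment is therefore at least $(L-2\mathbb ER)/\lambda$. Different drops give disjoint runs of idle slots. ∎

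For a ladder policy, call an event *regular* if it has type $j_i$ and $L_i-M\le Q\le L_{i+1}+M$ for some $i$. Here $L_0=-\infty$ and $L_{p+1}=\infty$.

**Lemma 7.** *For a stabilizing ladder policy with $M\ge C$, the probability of an irregular event is at most*
$$Ce^{-\varepsilon M}+\begin{cases}CM\,\mathbb P(Q=0),&j_0\ge1,\\ Cx_0/M,&j_0=0.\end{cases}$$
*The constants do not depend on $\lambda$.*

*Proof.* The queue moves by at most one per slot. We consider three ranges of $Q_0$.

First let $L_i+M<Q_0<L_{i+1}-M$, with $i\ge1$. Throughout slots $-M,\dots,0$, the policy assigns at $1$ and $j_i$, and at no activity above $j_i$. By (12), $S_0\ge j_i$ outside a set of probability $Ce^{-\varepsilon M}$. An event then has type $j_i$.

Next let $|Q_0-L_i|\le M$, with $j_{i-1}\ge1$. The policy follows $\theta[j_{i-1},j_i,L_i]$ throughout these slots. The queue can be empty during them only if $i=1$, and this has probability at most $(M+1)\mathbb P(Q=0)$. Otherwise (12) gives $S_0\ge\min(j_{i-1},j_i)$ outside a set of probability $Ce^{-\varepsilon M}$. An event then has type $j_{i-1}$ or $j_i$, and both are regular here.

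Finally let $j_0=0$ and $Q_0\le2M$. An event can be irregular only if it has type $1$ and $j_1>1$. Consider the set $\{S<j_1,\ Q\le3M\}$. It is entered either by a drop from $j_1$ with an empty queue, or from $\{S<j_1,\ Q=3M+1\}$. The latter set has probability at most $Ce^{-\varepsilon M}$, by the first range.

With probability at least $\varepsilon$, an irregular event begins $j_1-1$ consecutive rises in activity, the last of which leaves the set. Equating entry and exit probabilities bounds the irregular events in this range by $C\omega_{j_1}(0)+Ce^{-\varepsilon M}$. Now apply Lemma 6 with $L=M$. ∎

**Lemma 8.** *For the batch policy in case (c) or (e), put $\omega=\omega_b$ and $\bar\omega=\omega+e^{-\varepsilon N}$, with $\varepsilon$ sufficiently small. Then $x_0(q)=0$ for $q\ge N$, and*
$$G\le\kappa\omega+Ce^{-\varepsilon N},\tag{13}$$
$$\sum_{q<N}|\lambda x_0(q)-\omega|+\mathbb P(Q=0)+\sum_{j\notin\{0,t,t'\}}x_j\le C\bar\omega.\tag{14}$$

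*Proof.* The first assertion holds by construction. At every assignment made by this policy, the drift of $h$ is exactly $-\Delta_s$. Since its mean drift is zero,
$$G=\sum_{s=2}^b[h(s-1)-h(s)]\,\omega_s.$$
The coefficients are nonnegative, sum to $\kappa$, and vanish outside $\mathbb H\cup\{b\}$. To prove (13), it is enough to show that $\omega_s\le\omega+Ce^{-\varepsilon N}$ for $s\in\mathbb H\setminus\{1\}$.

Every drop from such an $s$ leaves the set $\{s\le S<b,\ Q<N/2\}$. This set is entered only by a drop from $b$, or by a work slot with $S_0<b$ and $Q_0\le N/2$. Tasks are assigned below $b$ only when $Q\ge N/2$, and the queue cannot shrink before the task ends. So such a work slot has $Q_0=N/2$.

During the preceding $N/2-1$ slots, the queue was therefore in $[1,N)$. There was no drop from $b$, so $S<b$ throughout. There was no idle slot either, since idling continues until $Q=N$. By Lemma 3, such a work slot has probability at most $Ce^{-\varepsilon N}$. This proves (13).

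By (9), (10) and (13),
$$\sum_{q<N}(\lambda x_0(q)-\omega)^+\le C\bar\omega.$$
Drops from $b$ occur only with an empty queue, so Lemma 6 gives $\sum_{q<N}(\lambda x_0(q)-\omega)\ge-C\omega$. Together these bound the first term of (14). Then (9) gives $\mathbb P(Q=0)\le Cx_0(0)\le C\bar\omega$.

The remaining types that occur lie below $\min(t,t')$. Drops from that activity require an empty queue, so (9) bounds their total frequency by $C\,\mathbb P(Q=0)$. ∎

### B. Proof of Proposition 2

Lemma 4 applies to all four policies with $L=N$. They are stabilizing, and $(Q-N)^+$ has an exponential tail uniformly in $N$. Put $M=\lceil\sqrt N\rceil$.

*Case (b).* The only types that can be non-tight are $0$ and, if $\min K^*>1$, type $1$. Idle slots and drops from $\min K^*$ require an empty queue. Thus (9) gives $G\le C\,\mathbb P(Q=0)$, and Lemma 5 finishes the proof.

*Case (e).* Put $\chi=1-\lambda/\nu_t$. Lemma 1(ii) and (14) give
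$$x_0+c_tx_t=1+O(\bar\omega),\qquad\lambda x_0+a_tx_t=O(\bar\omega).$$
Hence $x_0=\chi+O(\bar\omega)$. By (14), also $\lambda x_0=N\omega+O(\bar\omega)$. So $\omega=\lambda\chi/N+O(N^{-2})$, and (13) gives the bound on $G$.

Apply both parts of (5) to $g(q)=\min(q,N)$. Types other than $0$ and $t$ contribute $O(N\bar\omega)=O(1)$. Using (14) again,
$$\mathbb EQ=\frac{\langle g\rangle_0}\chi+O(1)=\frac{\omega N^2}{2\lambda\chi}+O(1)=\frac N2+O(1).$$

*Case (c).* By (14) and $\sum_ja_jx_j=0$, both $x_0$ and $x_r$ are $O(N\bar\omega)$.

An event of type $r$ with $Q_0<N-M$ requires $r<t$. If the queue was nonempty during the preceding $M$ slots, those slots contained no idle slot and no drop from $t$. They then contained no visit to $(n,\mathcal B)$ either. By Lemma 3, (14) and the exponential tail, events of type $r$ with $|Q_0-N|>M$ have probability $O(M\bar\omega+e^{-\varepsilon M})$.

Use Lemma 1(iv) with $\mathbb T_0=\{t\}$ and a test function satisfying $g(1)=0$. The contribution of type $r$ is $O(NM\bar\omega)+o(1)$. By (14), that of type $0$ is $N^2\omega\int_0^1g+O(N\bar\omega)$. The other types and the error term contribute $O(N\bar\omega+1/N)$. Hence
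$$\frac{\sigma^2}2\mathbb Eg'(Q/N)+N^2\omega\int_0^1g(y)\,dy=o(1+N^2\omega).$$
Choosing $g(y)=y-1$ on $[0,2]$ gives $N^2\omega\to\sigma^2$. Choosing $g(y)=y^2-1$ on $[0,2]$ then gives $\mathbb EQ/N\to2/3$. The bound on $G$ follows from (13).

*Case (d).* Let $\xi=\sum_{j\ne t}x_j$. If $t_-\ge1$, Lemma 5 with $K=\{1,\min(t_-,t),t_-\}$ and $L=M$ gives $\mathbb P(Q=0)\le Ce^{-\varepsilon M}$. Whether or not $t_-=0$, Lemma 7 therefore bounds the probability of irregular events by $C(e^{-\varepsilon M}+\xi/M)$.

Regular events of type $t_-$ have $Q\le2M$. Those of type $t_+$ have $|Q-N|\le M$, outside a set of probability $Ce^{-\varepsilon M}$. Put $p_\pm=N|a_{t_\pm}|x_{t_\pm}$. For every test function $g$, Lemma 1(iv) gives
$$\frac{\sigma^2}2\mathbb Eg'(Q/N)=p_+g(1)-p_-g(0)+o(1+N\xi).$$
Take $g\equiv1$, and then $g(y)=y$ on $[0,2]$. This yields $p_\pm=\sigma^2/2+o(1+N\xi)$. Since $N\xi\le C(p_-+p_+)+o(1+N\xi)$, we get $N\xi=O(1)$ and $p_\pm\to\sigma^2/2$.

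Taking $g(y)=y^2$ on $[0,2]$ now gives $\mathbb EQ/N\to1/2$. Finally, (1) is an equality for $t_-$ and $t_+$, so
$$NG=\tfrac12J(p_-+p_+)+o(1)\to\tfrac12J\sigma^2.\qquad∎$$

### C. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Write $\mathbb T=\{b,b'\}$ with $b<b'$. Let $\phi$ be the rule that assigns at every $s\le b$, assigns at $b'$ with the probability used by $\theta$ for $q\ge1$, and assigns nowhere else.

Since $0\notin\mathbb T$, (9) gives $\mathbb P(Q=0)\le C\delta$. It also shows that the probability of resting at some $s\le b$ is $O(\delta)$. Assignments outside $\mathbb T$ have probability $O(\delta)$ as well. Therefore the work probabilities of $\theta$ and $\phi$ differ by $O(\delta)$ in stationary mean absolute value.

Let $V=Q+H_\phi(Y)$, and let $\psi(X)$ be its expected increment under $\theta$, given the state. Then $\mathbb E|\psi-(\lambda-\nu^\phi)|\le C\delta$. Since $\mathbb E\psi=0$, it follows that $\mathbb E|\psi|\le C\delta$.

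The increments of $V$ are bounded. Their conditional variance is at least $\lambda(1-\lambda)$, because the arrival is independent of the rest of the slot. Take $g$ from (11) and $f'(v)=Ng(v/N)$. Taylor's formula and the zero mean drift of $f(V)$ give
$$\tfrac12\lambda(1-\lambda)\,\mathbb E(1-V/N)^+\le CN\delta+C/N.$$
Choose $N=\varepsilon/\delta$ with $\varepsilon$ small. Then $\mathbb E(1-V/N)^+\le1/2$ for small $\delta$, so $\mathbb EQ\ge N/2-C$. ∎

*Proof of Theorem 3.* The policy does not depend on $\lambda$. Its last corner type has rate $\nu^*$, so Lemma 4 gives stability and the bound on $\mathbb EQ$.

For $|q-L_i|\le M$, let $g(q)$ be the slope of $U$ between the corners $v_{i-1}$ and $v_i$. Interpolate linearly between these intervals, and keep $g$ constant after the last one. Then $g$ is bounded and has Lipschitz constant at most $C/M$.

At a regular event of type $j$, the line through $(\nu_j,u_j)$ with slope $g(q)$ supports $U$. Evaluating it at $\lambda$ and multiplying by $c_j$ gives
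$$m_j+a_jg(q)\le U(\lambda)c_j.$$
At an irregular event this inequality fails by at most $C$. By Lemma 7, irregular events have probability at most $C/M$. Summing with weights $x_j(q)$ and using Lemma 1(i)–(ii), we obtain
$$G\le-\sum_ja_j\langle g\rangle_j+C/M\le C_0/M.$$
None of the constants in this bound depends on $\lambda$. ∎
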